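# When a Bit of Secrecy Is Not Enough: Gaussian Sources with Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary Gaussian source with spectral density $S$ and prediction error $\sigma^2>0$ is compressed at the rate-distortion limit $R(D)$. The legitimate receiver decodes from the message and a secret key. An eavesdropper sees the message and the past source symbols, and the message must asymptotically leave her mean squared error unchanged. For a memoryless source, one key bit per symbol is known to suffice. With memory, the least key rate is shown to equal the full one-time-pad rate $R(D)$ if and only if $D\ge S_{\min}=\operatorname{ess\,inf}S$. The key rate that suffices for all $D$ is $\frac12\log(\sigma^2/S_{\min})$ plus at most one bit, and is infinite when $S_{\min}=0$. If $S$ is continuous and positive, the key requirement falls back to at most one bit in the limit $D\to0$.

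## I. Introduction

This paper determines when distortion-based secrecy needs less key than Shannon secrecy for an optimally compressed Gaussian process. Song, Cuff and Poor [1] showed that one key bit per symbol protects an independent and identically distributed (i.i.d.) Gaussian source at every communication rate, even if the eavesdropper observes its past. We show that memory can remove this saving entirely. For the sum of two consecutive white noise samples, the whole message must be encrypted, however high its rate.

Shannon's perfect secrecy requires as much key as message [2]. Yamamoto [3] proposed measuring secrecy by the eavesdropper's distortion instead. Cuff [4] and Schieler and Cuff [5] made this measure robust by disclosing the past to the eavesdropper, and found the optimal tradeoff for discrete memoryless sources. The Gaussian scheme of [1] publishes the magnitude of each reconstruction symbol and encrypts its sign. Satpathy and Cuff [6] solved the memoryless Gaussian problem when the published variable is jointly Gaussian with the source and reconstruction, with secure control as their motivation. Agarwal et al. [7] protect trajectories of dynamical systems with short keys, but without a compression constraint or disclosure of the past. We know of no earlier result that combines memory, optimal lossy compression and causal disclosure.

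The answer depends on the critical distortion $S_{\min}$, beyond which the Shannon lower bound is no longer tight. For $D\ge S_{\min}$, an optimal compressor that does not improve the eavesdropper's prediction must leak information at rate zero (Theorem 1). Distortion secrecy then implies weak Shannon secrecy. When the compressor discards a frequency band, a shorter key gives the eavesdropper an explicit advantage (Theorem 2). For $D<S_{\min}$, key can always be saved, and the requirement is bounded (Theorem 3). For continuous positive spectra, the one-bit guarantee returns as $D\to0$ (Theorem 4).

## II. Problem Setup

Logarithms are natural, so one bit is $\log2$. Write $\langle f\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}f(\omega)\,d\omega$. The source $(X_t)$ is a zero-mean stationary Gaussian process with spectral density $S$. Throughout, we assume that
$$\sigma^2=\exp\langle\log S\rangle>0 .$$
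For $0<D<\langle S\rangle$, reverse water-filling [8] gives a level $\theta>0$ such that
$$d=\min(1,\theta/S),\qquad D=\langle Sd\rangle,\qquad R(D)=\tfrac12\langle\log(1/d)\rangle .$$
Always $\theta\ge D$. If $D\le S_{\min}$, then $\theta=D$ and $R(D)=\frac12\log(\sigma^2/D)$.

Alice and Bob share a uniform key $K\in\mathcal K$, independent of the source. Alice maps $(X^n,K)$ to a message $M\in\mathcal M$, and Bob maps $(M,K)$ to $Y^n$. Both may randomize. Eve estimates $X_t$ from $(M,X^{t-1})$, which is the *causal source awareness* scenario of [1]. Bob does not see past source symbols. For a source with memory, such access would change the compression problem itself.

**Definition 1.** A quadruple $(R,R_s,D,D_E)$ is achievable if there are codes with $n\to\infty$ such that
$$\log|\mathcal M|\le nR+o(n),\qquad \log|\mathcal K|\le nR_s+o(n),$$
$$\mathbb E\|X^n-Y^n\|^2\le nD+o(n),\qquad \sum_{t=1}^n\mathbb E\operatorname{Var}(X_t|M,X^{t-1})\ge nD_E-o(n).$$

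The achievable set is closed, by a diagonal argument. Eve attains $\sigma^2$ without the message, so we define
$$R_s^*(D)=\min\{R_s:\ (R(D),R_s,D,\sigma^2)\text{ is achievable}\}.$$
This is the least key rate at which the payoff $(D_E-D)/\sigma^2$ reaches its perfect-secrecy value. A one-time pad gives $R_s^*(D)\le R(D)$. Theorem 3 of [1] says that $R_s^*(D)\le\log2$ when $S$ is constant.

### A. Innovations

Write $X^n=LW$, where $L$ is lower triangular with positive diagonal and $W\sim\mathcal N(0,I_n)$. Let $Z_t=\mathbb E[W_t|M,W^{t-1}]$. Since $L_{tt}\to\sigma$,
$$\sum_t\mathbb E\operatorname{Var}(X_t|M,X^{t-1})=\sigma^2\sum_t(1-\mathbb EZ_t^2)+o(n).\tag{1}$$

Let $X_t=\sum_{j\ge0}b_j\varepsilon_{t-j}$ be the Wold representation, with $b_0=\sigma$. Its symbol $b=\sum_j b_je^{\mathrm ij\omega}$ satisfies $|b|^2=S$. Denote its truncation at degree $p$ by $b^{(p)}$.

Let $T_n(f)$ be the Toeplitz matrix with symbol $f$, and write $A\simeq A'$ if $\|A-A'\|_F^2=o(n)$. Parseval's identity gives $\|T_n(f)\|_F^2\le n\langle|f|^2\rangle$ and $\frac1n\operatorname{tr}T_n(f)T_n(g)\to\langle fg\rangle$ for $f,g\in L^2$. We need a version of the usual Toeplitz approximation [9].

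**Lemma 1.** $L\simeq T_n(b)$. If $x\mapsto f(x^2)$ is Lipschitz, then $f(L^TL)\simeq T_n(f(S))$, and hence $\frac1n\operatorname{tr}f(L^TL)\to\langle f(S)\rangle$.

*Proof.* Finite-past predictors converge, so $\mathbb E(W_t-\varepsilon_t)^2\to0$ and $L_{t,t-j}=\mathbb E[X_tW_{t-j}]\to b_j$. Every row of $L$ has squared norm $\sum_jb_j^2$, so this convergence holds in $\ell^2$. This proves the first claim.

Let $P$ be the circulant with symbol $b^{(p)}$. Then $\|L-P\|_F\le\sqrt n(\|b-b^{(p)}\|_2+o(1))$. A Lipschitz function acts on symmetric matrices with the same Lipschitz constant in Frobenius norm. Applying this to $\begin{pmatrix}0&L\\L^T&0\end{pmatrix}$ and its analogue for $P$ gives
$$\|f(L^TL)-f(P^TP)\|_F\le c\|L-P\|_F .$$
The circulant $f(P^TP)$ has a continuous symbol, so $f(P^TP)\simeq T_n(f(|b^{(p)}|^2))$. The last matrix is within $c\sqrt n\|b-b^{(p)}\|_2$ of $T_n(f(S))$. Let $p\to\infty$. ∎

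## III. Key Rate for Maximum Payoff

### A. Structure of Optimal Compressors

Let $V=(M,K)$. Fix $s>0$, let $G\sim\mathcal N(0,I_n)$ be independent of everything else, and define
$$\tilde W=\frac{W+\sqrt s\,G}{\sqrt{1+s}},\qquad \xi=\tilde W+\nabla\log p(\tilde W|V),$$
$$g=\frac{1-d}{d+s},\qquad r(s)=\tfrac12\langle\log(1+g)\rangle .$$
The function $r$ decreases continuously from $R(D)$ to $0$ on $(0,\infty)$. The next lemma shows that the relative score $\xi$ has the same spectrum for all optimal codes.

**Lemma 2.** Any sequence of codes with rate $R(D)$ and distortion $D$ satisfies
$$I(W;V)=nR(D)+o(n),\qquad I(\tilde W;V)=nr(s)+o(n),\qquad \mathbb E[\xi\xi^T]\simeq T_n(g).$$

*Proof.* Put $C=\mathbb E\operatorname{Cov}(W|V)$. Then $0\prec C\preceq I$, and
$$-\tfrac12\log\det C\le I(W;V)\le nR(D)+o(n),\qquad \operatorname{tr}(L^TLC)\le nD+o(n).\tag{2}$$
Consider $\Phi(C)=-\frac12\log\det C+\frac1{2\theta}\operatorname{tr}(L^TLC)$. Let $C_*$ be the function $x\mapsto\min(1,\theta/x)$ applied to $L^TL$. By Lemma 1, $\Phi(C_*)=n\big(R(D)+\frac D{2\theta}\big)+o(n)$.

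The gradient of $\Phi$ at $C_*$ is $-F$, where $F=\frac12(I-L^TL/\theta)_+$. Since $FC_*=F$, its inner product with $C-C_*$ is $\operatorname{tr}F(I-C)\ge0$. On $0\prec C\preceq I$, the second derivative of $\Phi$ in a direction $H$ is at least $\frac12\|H\|_F^2$. Therefore
$$\Phi(C)\ge\Phi(C_*)+\tfrac14\|C-C_*\|_F^2 .$$
It follows that $C\simeq C_*$ and that all inequalities in (2) are tight up to $o(n)$.

Let $J_s$ be the Fisher information matrix of $W+\sqrt sG$ given $V$, averaged over $V$. The Cramér–Rao and convolution bounds give $(C+sI)^{-1}\preceq J_s\preceq I/s$. By de Bruijn's identity, the nonnegative gap
$$\tfrac12\log\det\big(2\pi e(C+sI)\big)-h(W+\sqrt sG|V)$$
is therefore nonincreasing in $s$. It is $o(n)$ at $s=0$. Hence
$$\tfrac1nh(W+\sqrt sG|V)\to\tfrac12\big\langle\log\big(2\pi e(d+s)\big)\big\rangle ,$$
which proves the second claim.

The left side is concave in $s$, so its derivative converges too. Thus $\frac1n\operatorname{tr}J_s\to\langle1/(d+s)\rangle$. The positive semidefinite matrix $J_s-(C+sI)^{-1}$ then has trace $o(n)$ and norm at most $1/s$. Consequently $J_s\simeq T_n(1/(d+s))$. Finally, $\mathbb E[\xi\xi^T]=(1+s)J_s-I$. ∎

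Lemma 2 relates the key to the leakage:
$$\log|\mathcal K|\ge I(W;K|M)\ge I(\tilde W;K|M)=nr(s)-I(\tilde W;M)+o(n).\tag{3}$$

We bound the leakage through integration by parts. If $\phi(M,\tilde W)$ is smooth, and $\phi$ and its gradient are square integrable, then
$$\mathbb E[\xi_j\phi]=\mathbb E[\tilde W_j\phi-\partial_j\phi].\tag{4}$$
Let $\mathcal F_t=\sigma(M,\tilde W^t)$. Let $H_k$ be the Hermite polynomials, with $H_0=1$ and $H_{k+1}=xH_k-H_k'$. Define
$$\mu_{t,k}=\mathbb E[H_k(\tilde W_t)|\mathcal F_{t-1}]=(1+s)^{-k/2}\,\mathbb E[H_k(W_t)|\mathcal F_{t-1}].$$
Jensen's inequality gives
$$\mathbb E\mu_{t,1}^2\le\mathbb EZ_t^2,\qquad \mathbb E\mu_{t,k}^2\le k!\,(1+s)^{-k}.\tag{5}$$
Also, (4) implies $\mathbb E[\xi_t|\mathcal F_{t-1}]=\mu_{t,1}$.

### B. Optimal Key Rate for $D\ge S_{\min}$

**Theorem 1.** If $D\ge S_{\min}$, then
$$R_s^*(D)=R(D).$$
Moreover, every sequence of codes achieving $(R(D),R_s,D,\sigma^2)$, for any $R_s$, satisfies $I(X^n;M)=o(n)$.

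*Proof.* Fix $s>0$. We prove by induction that
$$\sum_t\mathbb E\mu_{t,k}^2=o(n)\quad\text{for every }k\ge1.\tag{6}$$
The case $k=1$ follows from (1) and (5). Assume (6) for $k$. Constants $c$ below depend only on $k$ and $s$.

We first record two moment bounds. For a vector $a$ supported on the first $t-1$ coordinates, differentiation of the Gaussian kernel gives
$$\partial_a\mu_{t,k+1}=\tfrac{\sqrt{1+s}}{s}\operatorname{Cov}\big(H_{k+1}(\tilde W_t),\,a^TW\,\big|\,\mathcal F_{t-1}\big).$$
It also gives $\xi=\tilde W-\sqrt{(1+s)/s}\;\mathbb E[G|V,\tilde W]$. For $\|a\|\le1$, each moment of $\partial_a\mu_{t,k+1}$ and of $a^T\xi$ is therefore bounded uniformly in $n$, $t$ and the code.

Define
$$v_t=\mu_{t,k+1}\big(H_k(\tilde W_t)-\mu_{t,k}\big).$$
These are martingale differences. They are orthogonal, and $\mathbb Ev_t^2\le c$.

Fix $\beta>0$ and let $\Omega=\{S<(1+\beta)\theta\}$. Since $\theta\ge S_{\min}$, its normalized measure $\lambda$ is positive. On $\Omega$ we have $g\le\beta$. The matrix $A=T_n(1_\Omega)$ satisfies $0\preceq A\preceq I$ and has diagonal entries $\lambda$. The Cauchy–Schwarz inequality and Lemma 2 give
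$$|\mathbb E[\xi^TAv]|\le\big(\mathbb E[\xi^TA\xi]\;\mathbb E[v^TAv]\big)^{1/2}\le cn\lambda\sqrt\beta+o(n).\tag{7}$$
We now evaluate $\mathbb E[\xi^TAv]=\sum_{j,t}A_{jt}\mathbb E[\xi_jv_t]$ in three parts.

*Terms with $j>t$.* Their sum is $\sum_j\mathbb E\big[\mu_{j,1}\sum_{t<j}A_{jt}v_t\big]$. The rows of $A$ have norm at most one. By orthogonality, the sum is at most $c\sum_j\|\mu_{j,1}\|_2=o(n)$ in absolute value.

*Terms with $j<t$.* Fix $t$ and let $a=(A_{jt})_{j<t}$, padded with zeros. Applying (4) to $\mu_{t,k+1}H_k(\tilde W_t)$ gives
$$\mathbb E[(a^T\xi)v_t]=\mathbb E\Big[\big(\mu_{t,k+1}\,a^T\tilde W-\partial_a\mu_{t,k+1}-\mu_{t,k+1}\,a^T\xi\big)\,\mu_{t,k}\Big].$$
This is at most $c\|\mu_{t,k}\|_2$ in absolute value. The sum over $t$ is $o(n)$ by the induction hypothesis.

*Terms with $j=t$.* By (4) and the Hermite recursion,
$$\mathbb E[\xi_tv_t]=\mathbb E\mu_{t,k+1}^2-\mathbb E[\tilde W_t\,\mu_{t,k+1}\,\mu_{t,k}].$$
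The last terms again sum to $o(n)$.

Thus $\mathbb E[\xi^TAv]=\lambda\sum_t\mathbb E\mu_{t,k+1}^2+o(n)$. The factor $\lambda$ cancels in (7), leaving
$$\limsup_n\tfrac1n\sum_t\mathbb E\mu_{t,k+1}^2\le c\sqrt\beta .$$
Letting $\beta\to0$ completes the induction.

The conditional density of $\tilde W_t$ given $\mathcal F_{t-1}$, relative to $\mathcal N(0,1)$, is an average of Mehler kernels. It has the $L^2$ expansion $\sum_k\mu_{t,k}H_k/k!$. Relative entropy is at most $\chi^2$-divergence, so
$$\frac1nI(\tilde W;M)=\frac1n\sum_tI(\tilde W_t;M,\tilde W^{t-1})\le\sum_{k\ge1}\frac1n\sum_t\frac{\mathbb E\mu_{t,k}^2}{k!}.$$
This tends to zero by (5), (6) and dominated convergence.

Letting $s\to0$ in (3) now gives $\log|\mathcal K|\ge I(W;K|M)\ge nR(D)-o(n)$. Hence $R_s\ge R(D)$, and $I(W;M)=I(W;V)-I(W;K|M)=o(n)$. ∎

The secrecy requirement constrains only Eve's conditional mean, but optimal compression passes that constraint on to every higher moment. Because the achievable set is closed, the obstruction also survives small perturbations. For $D\ge S_{\min}$ and each $R_s<R(D)$, there is a $\gamma>0$ such that $(R(D)+\gamma,R_s,D+\gamma,\sigma^2-\gamma)$ is not achievable.

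### C. Eve's Advantage under a Short Key

**Theorem 2.** Suppose the discarded band $\{S\le\theta\}$ has normalized measure $\alpha>0$. If $(R(D),R_s,D,(1-\epsilon)\sigma^2)$ is achievable, with $0\le\epsilon\le1$, then
$$\epsilon^{\alpha}\ \ge\ (r-R_s)\,e^{-2r}\qquad\text{for every }0<r\le R(D).$$
In particular, if $R(D)\ge R_s+\frac12$, then $\epsilon\ge\big(2e^{1+2R_s}\big)^{-1/\alpha}$.

*Proof.* By (4), $\mathbb E[\xi_t|\mathcal F_t]$ is the score, relative to $\mathcal N(0,1)$, of the conditional law of $\tilde W_t$ given $\mathcal F_{t-1}$. This time use the martingale differences $v_t=\mathbb E[\xi_t|\mathcal F_t]-\mu_{t,1}$, and put $x^2=\frac1n\sum_t\mathbb Ev_t^2$.

The Gaussian logarithmic Sobolev inequality [10] bounds relative entropy by half the relative Fisher information. Together with (1) and (5), it gives
$$\tfrac1nI(\tilde W;M)\le\tfrac12(x^2+\epsilon)+o(1).\tag{8}$$

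Let $a(\omega)=\sum_{j=0}^pa_je^{\mathrm ij\omega}$ have real coefficients and $a_0=1$. Then
$$\mathbb E[\xi^TT_n(a)v]=nx^2+\sum_j\mathbb E\Big[\mu_{j,1}\sum_{t<j}a_{j-t}v_t\Big].$$
Lemma 2 gives $\mathbb E\|T_n(a)^T\xi\|^2=n\langle|a|^2g\rangle+o(n)$. Apply Cauchy–Schwarz to the left side and to the last sum, using the orthogonality of the $v_t$. This yields
$$x\le\langle|a|^2g\rangle^{1/2}+\epsilon^{1/2}\big(\langle|a|^2\rangle-1\big)^{1/2}+o(1).$$
The right side of (8) is therefore at most $\langle|a|^2(g+\epsilon)\rangle+o(1)$.

By Szegő's theorem [9], the infimum of $\langle|a|^2(g+\epsilon)\rangle$ over these polynomials is $\exp\langle\log(g+\epsilon)\rangle$. On the discarded band $g=0$, and elsewhere $g+\epsilon\le g+1$. So the infimum is at most $\epsilon^\alpha e^{2r(s)}$. Now (3) gives $r(s)-R_s\le\epsilon^\alpha e^{2r(s)}$. Varying $s$ proves the first claim, and $r=R_s+\frac12$ gives the second. ∎

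### D. Key Rate for $D<S_{\min}$

We first adapt the superposition code and likelihood encoder of [5] to sources with memory. Let $C_m=D\,T_m(1/S)$. Finite-past prediction errors are at least their limit, so
$$\det C_m\ge(D/\sigma^2)^m.\tag{9}$$

**Lemma 3.** Let $D<S_{\min}$. Suppose that for every $m$ there are a random variable $U$ and a decomposition $W^m=\hat W+N$, with $N\sim\mathcal N(0,C_m)$ independent of $(U,\hat W)$, such that
$$\mathbb E[W_t|U,W^{t-1}]=0\quad(1\le t\le m),\qquad h(W^m|U)-h(N)\le mR_s .\tag{10}$$
Then $R_s^*(D)\le R_s$.

*Proof.* Put $I_1=I(W^m;U)$ and $I_2=I(W^m;\hat W|U)$. By (9) and (10), $I_1+I_2\le mR(D)$ and $I_2\le mR_s$.

Fix $m$ and $\beta>0$, and let $n=km$ with $k\to\infty$. Draw $\lceil e^{k(I_1+\beta)}\rceil$ words $u(j_1)$ from $P_U^{\otimes k}$. For each of them, draw $\lceil e^{k(I_2+\beta)}\rceil$ words $\hat w(j_1,j_2)$ from $P_{\hat W|U}^{\otimes k}$. Under an ideal law $\bar P$, the indices $(J_1,J_2)$ are uniform, and $W^n$ is $\hat w(J_1,J_2)$ plus $k$ independent noise blocks distributed as $N$. Alice draws the indices from $\bar P(\cdot|W^n)$ and sends $M=(J_1,J_2\oplus K)$.

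We use the soft covering lemma for general alphabets [11]. It states that a random codebook of rate above the mutual information of a memoryless channel reproduces the output law with vanishing expected total variation. Apply it first within each cloud, and then to the cloud centers. With the codebook included in the joint laws, we obtain two facts for some $\eta_k\to0$.

1. The actual law is within $\eta_k$ of $\bar P$.
2. The actual law of $(J_1,W^n)$ is within $\eta_k$ of the law under which $J_1$ is uniform and $W^n\sim P_{W^m|U}^{\otimes k}(\cdot|u(J_1))$.

*Eve's distortion.* The padded index is independent of $(J_1,W^n)$. Under the comparison law in the second fact, $\mathbb E[W_t\operatorname{sgn}Z_t]=0$ by (10). Since $W_t$ is standard normal under both laws, Cauchy–Schwarz gives $\mathbb E|Z_t|\le2\sqrt{\eta_k}$ under the actual law. Hence $\mathbb EZ_t^2\le(\mathbb E|Z_t|\,\mathbb E|W_t|^3)^{1/2}\to0$, uniformly in $t$.

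*Bob's distortion.* Since $1/S$ is bounded,
$$D_m:=\frac1m\mathbb E\|T_m(b)N\|^2=\frac Dm\sum_{p<m}\big\langle|b^{(p)}|^2/S\big\rangle\to D .$$
Let $L'=I_k\otimes T_m(b)$. By the first fact and the law of large numbers, $\frac1n\|L'(W^n-\hat w(J_1,J_2))\|^2\to D_m$ in probability. Replace $\hat w$ by zero when $\|\hat w\|^2>2n$, an event of vanishing probability. The distortion is then uniformly integrable, so it converges in mean.

The estimate $\mathbb E[W^n|V]$ does at least as well, and its error covariance is at most $I$. Replacing $L'$ by $L$ therefore raises its root mean squared error per symbol by at most
$$n^{-1/2}\|L-L'\|_F\le\Big(\sum_jb_j^2\min(1,j/m)\Big)^{1/2}+o(1).$$
The first term tends to zero as $m\to\infty$.

By Markov's inequality, $\frac1n\sum_t\mathbb EZ_t^2$ is $o(1)$ outside a set of codebooks of vanishing probability. Some remaining codebook meets Bob's average bound up to $o(1)$. Let $m\to\infty$ and $\beta\to0$, and use the closedness of the achievable set. ∎

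**Theorem 3.** If $D<S_{\min}$, then
$$R_s^*(D)<R(D)\qquad\text{and}\qquad R_s^*(D)\le\tfrac12\log\frac{\sigma^2}{S_{\min}}+\log2 .$$

*Proof.* Let $\rho=D/S_{\min}<1$, so that $C_m\preceq\rho I$. Write
$$W^m=\sqrt{1-\rho}\,Q+N'+N$$
with independent $Q\sim\mathcal N(0,I)$, $N'\sim\mathcal N(0,\rho I-C_m)$ and $N\sim\mathcal N(0,C_m)$. Following the sign-hiding idea of [1], take $U=(|Q_1|,\dots,|Q_m|)$.

The pairs $(Q_t,W_t)$ are i.i.d. and symmetric, so the first condition in (10) holds. We have
$$h(W^m|U)\le h(W^m|Q)+m\log2=\tfrac m2\log(2\pi e\rho)+m\log2 .$$
With (9) and Lemma 3, this proves the second claim. Also,
$$h(W^m|U)-h(N)\le m\big(R(D)-I(W_1;|Q_1|)\big).$$
The last mutual information is positive because $W_1^2$ and $Q_1^2$ are correlated. ∎

Theorems 1 and 3 combine into the main conclusion.

**Corollary 1.** $R_s^*(D)=R(D)$ if and only if $D\ge S_{\min}$. With $R_c=\frac12\log(\sigma^2/S_{\min})\in[0,\infty]$,
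$$R_c\ \le\ \sup_DR_s^*(D)\ \le\ R_c+\log2 .$$

*Proof.* If $S$ is not constant, the supremum of $R(D)$ over $D\ge S_{\min}$ is $R_c$. If $S$ is constant, then $R_c=0$ and every admissible $D$ is below $S_{\min}$. Apply the two theorems. ∎

## IV. High-Resolution Special Case

The extra term $R_c$ in Theorem 3 is the cost of making the noise white. At high resolution we can keep the noise colored and correct the bias that this creates for Eve.

**Theorem 4.** If $S$ is continuous and positive, then
$$\limsup_{D\to0}R_s^*(D)\le\log2 .$$

*Proof.* Fix $\beta>0$. Choose an even real trigonometric polynomial $\psi$, of degree at most $p$ for some $p\ge1$, with
$$(1+\beta)/S\le\psi\le(1+2\beta)/S .$$
Below, $D$ is small, and constants depend on $S$ and $\psi$ but not on $m$ or $D$.

Let $B$ be lower triangular with $B+B^T=T_m(\psi)$, and put $A=I-DB$. Then
$$\Gamma:=I-AA^T=D\,T_m(\psi)-D^2BB^T$$
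satisfies $C_m\preceq\Gamma\preceq(1+2\beta)C_m$. We can therefore write $W^m=AQ+N'+N$ with independent $Q\sim\mathcal N(0,I)$, $N'\sim\mathcal N(0,\Gamma-C_m)$ and $N\sim\mathcal N(0,C_m)$. We will generate $U$ from $Q$ alone and verify (10).

*Step 1: A scalar channel.* Let $\tau=D^{2/3}$ and $\eta=D^{1/6}$. Consider the channel $q\mapsto\pm q+\tau\Theta$, with a fair sign and standard logistic noise $\Theta$. Let $p_0(u|q)$ be its density, and let $\pi$ be its output density for a standard normal input. Define
$$f_u(q)=(1-\eta)\frac{p_0(u|q)}{\pi(u)}+\eta,\qquad \chi(q)=\sqrt e\,\sin q .$$
The function $f_u$ is even and bounded, and
$$\mathbb Ef_u(Q_1)=1,\qquad \int f_u(q)\pi(u)\,du=1,\qquad \mathbb E\chi(Q_1)=0,\qquad \mathbb E\chi'(Q_1)=1 .$$
Each derivative of the logistic density is bounded by a multiple of that density. Thus, for $0\le k\le p+1$,
$$|f_u^{(k)}|\le c\tau^{-k}f_u,\qquad |\chi^{(k)}|\le2f_u/\eta .\tag{11}$$

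*Step 2: The correction.* For $j<t$, let $\zeta_{tj}=-A_{tj}/A_{tt}$. These numbers are $O(D)$ and vanish when $t-j>p$. Define functions of $(u^t,q^t)$ by $\Lambda_0=1$ and
$$\Lambda_t=f_{u_t}(q_t)\,\Lambda_{t-1}+\chi(q_t)\sum_{j<t}\zeta_{tj}\,\partial_j\Lambda_{t-1},\tag{12}$$
where $\partial_j=\partial/\partial q_j$. By induction, $\int\Lambda_t\prod_{j\le t}\pi(u_j)\,du^t=1$ for every $q^t$. Provided that $\Lambda_m>0$, the formula
$$p(u^m|q^m)=\Lambda_m\prod_t\pi(u_t)$$
therefore defines a channel from $Q$ to $U$.

*Step 3: Positivity.* We use the ratio induction familiar from polymer expansions [12]. In each term of the expansion of (12), an index $t$ either is a root or chooses a parent $j\in[t-p,t-1]$. A root with $k$ children contributes $f_{u_t}^{(k)}(q_t)$. A nonroot with $k$ children contributes $\zeta_{tj}\chi^{(k)}(q_t)$.

Dividing each contribution by $f_{u_t}(q_t)$ gives
$$\Lambda_m=\Xi(\{1,\dots,m\})\prod_tf_{u_t}(q_t).$$
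Here $\Xi(\mathcal I)$ is the sum, over families of disjoint such trees in $\mathcal I$, of the product of their weights $w(\mathcal T)$. Each tree has at least one edge, and the empty family contributes $1$.

By (11), a tree with $l$ edges satisfies
$$|w(\mathcal T)|\le\Big(\frac{cD}{\tau\eta}\Big)^l=(cD^{1/6})^l .$$
At most $(2p)^{2l}$ such trees contain a given vertex, since each can be traversed by a walk of length $2l$ from that vertex. For small $D$,
$$\kappa:=\sum_{l\ge1}2^l(2p)^{2l}(cD^{1/6})^l=O(D^{1/6})$$
is at most $\frac12$.

We claim that $\Xi(\mathcal I)>0$ and $|\Xi(\mathcal I)/\Xi(\mathcal I\setminus t)-1|\le\kappa$ for all $t\in\mathcal I$. Separating the tree that contains $t$ gives
$$\Xi(\mathcal I)=\Xi(\mathcal I\setminus t)+\sum_{\mathcal T:\ t\in\mathcal T\subseteq\mathcal I}w(\mathcal T)\,\Xi(\mathcal I\setminus\mathcal T).$$
The claim for smaller sets implies $0<\Xi(\mathcal I\setminus\mathcal T)\le2^l\,\Xi(\mathcal I\setminus t)$, which proves it for $\mathcal I$. Consequently,
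$$0<\Lambda_m\le(1+\kappa)^m\prod_tf_{u_t}(q_t).\tag{13}$$

*Step 4: Eve's conditional mean.* Fix $u^m$ and a bounded function $\phi(W^{t-1})$. The variable $W_t$ is independent of $W^{t-1}$, and $\operatorname{Cov}(W_t,Q_j)=A_{tj}$. Gaussian integration by parts gives
$$\mathbb E[W_t\,\phi\,\Lambda_m(u^m,Q)]=\mathbb E\Big[\phi\sum_{j\le t}A_{tj}\,\partial_j\Lambda_m(u^m,Q)\Big].$$
Since $A$ is lower triangular, $\phi$ does not involve $Q_t,\dots,Q_m$. Integrating these variables out with (12) turns the sum into
$$\sum_{j<t}(A_{tj}+A_{tt}\zeta_{tj})\,\partial_j\Lambda_{t-1}=0 .$$
Thus $\mathbb E[W_t|U,W^{t-1}]=0$ exactly.

*Step 5: The key rate.* Let $P^0$ be the law of $(Q,U)$ under the memoryless channel $f_u(q)\pi(u)$. By (13), the actual law has relative entropy at most $m\kappa$ from $P^0$. Superadditivity, convexity and Pinsker's inequality show that the time-averaged law of $(Q_t,U_t)$ is within $\sqrt\kappa$ in total variation of its law under $P^0$.

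Let $\delta=D^{3/5}$, and call $t$ a *miss* if $\big||Q_t|-|U_t|\big|>\delta$. The average miss probability satisfies
$$\nu\le\eta+2e^{-\delta/\tau}+\sqrt\kappa=O(D^{1/12}).$$
Let $F_t$ record whether $t$ is a miss. On a miss it also records the integer nearest to $Q_t/\delta$, and otherwise it records the sign of $Q_t$. For a uniformly chosen $t$, the second moment of $Q_t$ given a miss is at most $1/\nu$. Writing $h_b$ for binary entropy, we obtain
$$\tfrac1mH(F^m)\le\log2+h_b(\nu)+\nu\log\frac{c}{\delta\sqrt\nu}=\log2+o(1)$$
as $D\to0$, uniformly in $m$.

From $(U,F^m)$ one can compute $\hat Q$ with $|Q_t-\hat Q_t|\le\delta$ for all $t$. The vector $W^m-A\hat Q$ is the sum of $N'+N$ and the independent vector $A(Q-\hat Q)$. We have $\|A\|\le1$ and $\|\Gamma^{-1}\|\le c/D$. The Gaussian maximum entropy bound and the concavity of $\log\det$ now give
$$\begin{aligned}h(W^m|U)&\le H(F^m)+h(W^m-A\hat Q)\\&\le H(F^m)+\tfrac12\log\det(2\pi e\Gamma)+cm\delta^2/D\\&\le h(N)+m\big(\log2+\beta+o(1)\big).\end{aligned}$$
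Apply Lemma 3, let $D\to0$, and then let $\beta\to0$. ∎

## V. Numerical Examples

By Corollary 1, the whole message must be encrypted exactly when the communication rate is at most $R_c$. The table lists this critical rate for several sources driven by unit-variance white noise.

| Source | $S_{\min}$ | $R_c$ (bits) |
|---|---|---|
| $X_t=\varepsilon_t$ | $1$ | $0$ |
| $X_t=0.9X_{t-1}+\varepsilon_t$ | $1.9^{-2}$ | $0.93$ |
| $X_t=\varepsilon_t+0.9\,\varepsilon_{t-1}$ | $10^{-2}$ | $3.32$ |
| $X_t=\varepsilon_t+0.99\,\varepsilon_{t-1}$ | $10^{-4}$ | $6.64$ |
| $X_t=\varepsilon_t+\varepsilon_{t-1}$ | $0$ | $\infty$ |

The first row is the setting of [1]. For the fourth source, the key rate equals the communication rate up to $6.64$ bits, and it never exceeds $7.65$ bits. By Theorem 4, it then falls to at most one bit in the high-rate limit. A more accurate reconstruction can therefore need much less key. For the last source, no key can be saved at any rate.

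## VI. Conclusion

We have characterized when an optimally compressed stationary Gaussian source with $\sigma^2>0$ can be protected from a causally informed eavesdropper with less key than a one-time pad. This is possible exactly when Bob's distortion lies below the essential infimum of the spectrum. The key rate needed uniformly over all distortions is determined to within one bit. For continuous positive spectra, the one-bit guarantee of [1] is recovered in the high-resolution limit.

The exact value of $R_s^*(D)$ for $D<S_{\min}$ is not determined here. We also do not know whether the exponent $1/\alpha$ in Theorem 2 is sharp, or how much extra communication is needed to compensate for a short key.
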